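\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CM}{C_{\mathrm{M}}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The Mismatch Capacity of Vectorized Generalized Nearest Neighbor Decoding on Large Isotropic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized mutual information (GMI) of vectorized generalized nearest neighbor decoding is the rate of one random ensemble. It does not say whether a better code would let the same receiver operate at a higher rate. We prove a converse for arbitrary codebooks whose block energies lie in a fixed positive range. It applies to noisy in-block memory channels and to quadratic metrics that are isotropic and satisfy a boundedness and nondegeneracy condition. If the spectral statistics of the metric concentrate around the values predicted by a Gaussian posterior, then no code exceeds the log-determinant rate of that posterior, up to an explicit error controlled by the concentration. We apply this to quantized MIMO channels with $B$ transmit antennas, proportionally many receive antennas, isotropic fading known at the receiver (i.i.d.\ Rayleigh fading is included), a fixed symmetric quantizer, and equal block energies. There the mismatch capacity of the GMI-optimal metric equals its GMI within $O(B^{-1/12})$, and no other isotropic metric satisfying the above condition is asymptotically better. Likewise, the Bussgang rate is asymptotically the mismatch capacity of the best receiver with linear processing. For a randomly rotated one-bit channel the limit is explicit and strictly below the Shannon capacity.
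\end{abstract}

\section{Introduction}

Nearest neighbor decoding is used far outside the Gaussian channel for which it is optimal. With Gaussian random codebooks, its rate is known for non-Gaussian noise \cite{lapidoth96}, for imperfectly known fading \cite{ls02,wss04}, and for transceiver distortion \cite{zhang12}. Wang and Zhang \cite{wz22} let the receiver process its output and scale the codewords, and optimized both operations. Liu, Li, Pang, Wu and Zhang \cite{liu26} extended this to in-block memory (IBM) channels through the vectorized generalized nearest neighbor decoding rule (Vec-GNNDR). For blocks of dimension $B$ and power $P$, their optimal generalized mutual information (GMI) is
\begin{equation}\label{eq:gmi}
I_{\mathrm{GMI,opt}}=\frac1B\,\E\log\det\big(P\,\Sigma(Y)^{-1}\big)
\end{equation}
whenever the posterior covariance satisfies $\Sigma(Y)\preceq PI$.

Each of these results concerns a prescribed ensemble. The limit of the receiver itself is its mismatch capacity, the best rate over all codebooks \cite{merhav94,cn95}. The two quantities differ in general. Multiuser constructions such as superposition coding improve on standard random coding \cite{lapidothmac,smg16}, even with a binary input \cite{counter15}. The GMI is therefore used in \cite{liu26} only as a lower bound, and the design of better codebooks and constellations for the Vec-GNNDR is left open there.

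Kangarshahi and Guill\'en i F\`abregas \cite{kg21} and Somekh-Baruch \cite{sb20,sb22} obtained upper bounds on the mismatch capacity. These take the form of optimizations over auxiliary channels, and they are known to be tight only in special cases. For stochastic decoders there is a multi-letter characterization \cite{mg26}. We know of no earlier converse for arbitrary codes that meets \eqref{eq:gmi} on the quantized fading channels studied below.

This paper gives such a converse in the limit of large $B$, for channels and metrics with no preferred input direction. The main contributions are as follows.
\begin{itemize}
\item We prove a non-asymptotic converse for every codebook with block energies in a fixed positive range (Theorem~\ref{thm:converse}). It needs a noise condition on the channel, a regular isotropic metric, and a Gaussian surrogate for that metric. These notions are defined in Section~\ref{sec:model}. The bound covers any number of blocks and any maximal error probability below one.
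\item When quadratic forms concentrate under the posterior, one bound holds for all regular isotropic metrics. For equal block energies, the Mahalanobis metric attains it up to the error term (Theorem~\ref{thm:capacity}).
\item For quantized MIMO channels with isotropic fading and equal block energies, we verify all hypotheses. The rates $I_{\mathrm{GMI,opt}}$ and $I_{\mathrm{GMI,lin}}$ of \cite{liu26} are the mismatch capacities of the corresponding receivers within $O(B^{-1/12})$ (Theorem~\ref{thm:mimo}).
\item For a Gaussian channel followed by any finite-valued map and preceded by a random rotation, we obtain a single-letter limit, again for equal block energies (Corollary~\ref{cor:rot}). For one-bit quantization it tends to $1.46$ bits at high signal-to-noise ratio, whereas the Shannon capacity tends to $2$ bits.
\end{itemize}

Two ideas in the proof come from earlier work. The use of an auxiliary output is due to \cite{kg21,sb20}. Somekh-Baruch \cite{sb22} chooses a competing codeword that the auxiliary output cannot distinguish from the transmitted one, and exploits the symmetry of the pair through a semidefiniteness condition. Our contribution is an auxiliary output that makes this approach tight for quadratic metrics. We rotate the metric in a way that barely changes its values but makes the posterior Gaussian. A second small rotation, along the gradient of the metric, creates a strictly definite term that absorbs the error of the first. An entropy estimate then bounds the remaining uncertainty about the message.

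Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves the converse and the matching achievable rate. Section~\ref{sec:case} treats the two channel families, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle F,G\rangle=\Re\Tr(F^HG)$. The shell $\{x\in\CC^B:\|x\|^2=pB\}$ is denoted by $S_p$, and its uniform distribution by $\sigma_p$. The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections~\ref{sec:model} and~\ref{sec:main} they depend only on the parameter $K$. All maps and selections are taken to be Borel measurable.

\section{System Model}\label{sec:model}

An IBM channel maps an input block $x\in\CC^B$, $B\ge2$, to an output $Y\sim W_x$, independently across blocks. Any receiver channel state information (CSI) is included in $Y$. Fix $K\ge1$, a tolerance $\delta\ge B^{-1/2}$, and a set $\mathcal P\subseteq[1/K,K]$ of allowed block energies. Put $\mathcal X=\bigcup_{p\in\mathcal P}S_p$.

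A code consists of $M$ codewords $(x_1(m),\dots,x_L(m))\in\mathcal X^L$. Its length is $N=LB$ and its rate is $R=N^{-1}\log M$. No other structure is imposed.

\begin{assumption}\label{ass:noise}
$D(W_x\|W_{x'})\le K\|x-x'\|^2$ for all $x,x'\in\CC^B$.
\end{assumption}

This holds, for example, when $Y$ is any function of a Gaussian-noise observation of $x$.

The Vec-GNNDR minimizes $\sum_l\|g(y_l)-f(y_l)x_l(m)\|^2$. With $A=f^Hf$, $h=f^Hg$ and $\theta=(A,h)$, this is the rule
\begin{equation}\label{eq:rule}
\hat m=\arg\min_m\sum_{l=1}^Ld_{\theta(y_l)}(x_l(m)),\qquad d_\theta(x)=x^HAx-2\Re(h^Hx),
\end{equation}
with an arbitrary tie-breaking rule. We allow any Hermitian $A$ and any $h$, so that limits of the truncated metrics of \cite{liu26} are included. We call the map $\theta(\cdot)$ a metric. Its mismatch capacity $\CM(\theta)$ is the supremum of the rates at which the maximal error probability of \eqref{eq:rule} can be made to vanish as $L\to\infty$.

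A unitary matrix acts by $U\theta=(UAU^H,Uh)$. This action preserves the norm $\|\theta\|=\|A\|+\|h\|/\sqrt B$. We write $a=Ax-h$, and we let $a_\perp$ be the component of $a$ orthogonal to $x$.

\begin{definition}\label{def:regular}
A metric is \emph{isotropic} if, for all $x\in\mathcal X$ and all unitary $U$, the law of $\theta(Y)$ under $W_{Ux}$ equals the law of $U\theta(Y)$ under $W_x$. It is \emph{$(K,\delta)$-regular} if, under every $W_x$ with $x\in\mathcal X$,
\[
\E\|\theta\|^2\le K,\qquad \Pr\big\{\|\theta\|\le K,\ \|a_\perp\|^2\ge B/K\big\}\ge1-\delta .
\]
\end{definition}

\begin{remark}
Isotropy is the natural symmetry of a receiver designed for a white Gaussian input on a channel with isotropic fading. It excludes a front end that decodes an inner code in each block and passes the result to \eqref{eq:rule}. Regularity says that the gradient of the metric at the transmitted block is comparable to the size of the metric.
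\end{remark}

\begin{definition}\label{def:surrogate}
A pair of maps $(\mu(y),\Sigma(y))$ is \emph{bounded} if $\|\mu\|^2\le KB$ and $K^{-1}I\preceq\Sigma\preceq KI$. Let $X\sim\sigma_p$ and $Y\sim W_X$. A bounded pair is a \emph{Gaussian surrogate} for $\theta$ at energy $p$ if, for every interval of the real line, the spectral projection $\Pi$ of $A(Y)$ onto that interval satisfies
\begin{equation}\label{eq:surrogate}
\E\Big[\mathbb I\{\|\theta\|\le K\}\Big(\big|\|\Pi X\|^2-\|\Pi\mu\|^2-\Tr\Pi\Sigma\big|+\big|h^H\Pi(X-\mu)\big|\Big)\Big]\le\delta B .
\end{equation}
The rate of the pair is $I(p)=B^{-1}\E\log\det(p\,\Sigma(Y)^{-1})$.
\end{definition}

Condition \eqref{eq:surrogate} is a law of large numbers for two statistics. It does not require the posterior to be close to a Gaussian distribution.

\section{Converse and Mismatch Capacity of Vec-GNNDR}\label{sec:main}

\subsection{An Auxiliary Metric}

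Define the skew-Hermitian matrix
\[
\Omega_\theta(x)=\frac1B\,(ax^H-xa^H),\qquad a=Ax-h,
\]
which has rank at most two. It is the gradient of $d_\theta$ along the unitary group. For $h=0$ it is the commutator that drives Brockett's double-bracket flow \cite{brockett}.

For skew-Hermitian $\Xi$, let $\Xi\cdot\theta=(\Xi A-A\Xi,\ \Xi h)$ be the derivative of $e^{t\Xi}\theta$ at $t=0$. Direct calculation gives
\begin{align}
d_{\Xi\cdot\theta}(z)&=-2\Re\big((Az-h)^H\Xi z\big)=-B\,\langle\Omega_\theta(z),\Xi\rangle,\label{eq:moment}\\
\Omega_\theta(x)\,a_\perp&=-\frac{\|a_\perp\|^2}{B}\,x.\label{eq:range}
\end{align}
Both $d_\theta$ and $\Omega_\theta$ are real-linear in $\theta$. For $z\in\mathcal X$ we have $|d_\theta(z)|\le CB\|\theta\|$ and $\|\Omega_\theta(z)\|_F\le C\|\theta\|$.

The next proposition couples the true metric to an auxiliary one. The auxiliary metric carries little more information than the surrogate rate, and the two differ by a known first-order term.

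\begin{proposition}\label{prop:aux}
Let Assumption~\ref{ass:noise} hold. Let $\theta$ be isotropic and $(K,\delta)$-regular, with a Gaussian surrogate of rate $I(p)$ at each $p\in\mathcal P$. There is $\eps_0=\eps_0(K)\in(0,1]$ such that the following holds for $\delta^{1/6}\le\eps\le\eps_0$.

There are a probability measure $Q$ and, for each $p\in\mathcal P$ and $x\in S_p$, a joint law of $(\theta,\hat\theta)$, such that $\theta$ has its law under $W_x$, $\|\hat\theta\|\le K$, and
\begin{align}
D(P_{\hat\theta|x}\|Q)&\le B\,(I(p)+C\eps),\label{eq:auxinfo}\\
\E\big\|\theta-\hat\theta+\eps\,\Omega_{\hat\theta}(x)\cdot\hat\theta\big\|&\le C\eps^2.\label{eq:auxerr}
\end{align}
In particular, $\E\|\theta-\hat\theta\|\le C\eps$.
\end{proposition}

\begin{proof}
We first fix $p$. Let $X\sim\sigma_p$ and $Y\sim W_X$, and put $\theta_0=\theta\,\mathbb I\{\|\theta\|\le K\}$. Then $\E\|\theta-\theta_0\|\le\sqrt{K\delta}\le C\eps^2$. In Steps 1--3, $(A,h)$ denotes $\theta_0$. Given $Y$, draw $Z\sim\CN(\mu,\Sigma)$ independently of $X$.

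\emph{Step 1: a near-symmetry of the metric takes $Z$ close to $X$.}
Partition $[-K,K]$ into at most $C\eps^{-2}$ intervals of length at most $\eps^2$. Let $\Pi_j$ be the corresponding spectral projections of $A$. Let $G_j$ and $G_j'$ be the $2\times2$ Gram matrices of $(\Pi_jX,\Pi_jh)$ and $(\Pi_jZ,\Pi_jh)$.

Given $Y$, the variables $\|\Pi_jZ\|^2$ and $h^H\Pi_jZ$ have means $\|\Pi_j\mu\|^2+\Tr\Pi_j\Sigma$ and $h^H\Pi_j\mu$, and variances at most $CB$. We combine this with \eqref{eq:surrogate} and $\delta\ge B^{-1/2}$. The event $\|\theta\|>K$ contributes at most $C\delta B$, so
\[
\E\|G_j-G_j'\|_1\le C\delta B .
\]
Define $\rho\ge0$ by $B\rho^2=\sum_j\|G_j-G'_j\|_1$. Then
\begin{equation}\label{eq:rho}
\E\rho^2\le C\delta\eps^{-2}\le C\eps^4 .
\end{equation}
Apply Lemma~\ref{lem:rot}(a) in the range of each $\Pi_j$. This gives a unitary $V$ that commutes with every $\Pi_j$ and satisfies
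\begin{equation}\label{eq:V}
\|VZ-X\|^2+\|Vh-h\|^2\le B\rho^2,\qquad\|VA-AV\|\le2\eps^2 .
\end{equation}
The second bound holds because $A$ is within $\eps^2$ of a linear combination of the $\Pi_j$. Hence $\|V\theta_0-\theta_0\|\le\rho+2\eps^2$.

\emph{Step 2: a gradient step.}
Put $\Omega=\Omega_{\theta_0}(X)$ and $\zeta=(AX-h)^HX/B$. Then $\|\Omega\|\le C$, $|\zeta|\le C$, and $\Omega X=p(AX-h)-\zeta X$. Define
\[
J=I-\eps(pA-\zeta I),\qquad Z^+=JZ+\eps ph .
\]
We choose $\eps_0$ so that $\|J-I\|\le C\eps\le1/2$. Since $JX+\eps ph=X-\eps\Omega X$,
\[
VZ^+-(X-\eps\Omega X)=J(VZ-X)+(VJ-JV)Z+\eps p\,(Vh-h).
\]
By \eqref{eq:V} and $\|Z\|\le\|X\|+\rho\sqrt B$, it follows that
\[
\|VZ^+-e^{-\eps\Omega}X\|\le C(\rho+\eps^2)\sqrt B .
\]
Let $\hat Z$ be the radial projection of $Z^+$ onto $S_p$. As $e^{-\eps\Omega}X\in S_p$, replacing $Z^+$ by $\hat Z$ at most doubles the left side. By Lemma~\ref{lem:rot}(b), there is a unitary $T$ with $TV\hat Z=e^{-\eps\Omega}X$ and $\|T-I\|\le C(\rho+\eps^2)$. Set
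\[
\Psi=e^{\eps\Omega}TV,\qquad\hat\theta=\Psi\theta_0 .
\]
Then $\Psi\hat Z=X$ and $\|\hat\theta\|\le K$. Moreover $\|TV\theta_0-\theta_0\|\le C(\rho+\eps^2)$, so Taylor expansion of $e^{\eps\Omega}$ gives
\[
\|\hat\theta-\theta_0-\eps\,\Omega\cdot\theta_0\|\le C(\rho+\eps^2).
\]
In particular $\|\hat\theta-\theta_0\|\le C(\rho+\eps)$. The map $\vartheta\mapsto\Omega_\vartheta(X)\cdot\vartheta$ is $C$-Lipschitz on $\|\vartheta\|\le K$. We may therefore replace $\Omega\cdot\theta_0$ by $\Omega_{\hat\theta}(X)\cdot\hat\theta$ in the last display. With \eqref{eq:rho}, this proves \eqref{eq:auxerr} for the random input $X$.

\emph{Step 3: information.}
Given $(X,Y)$, the vector $Z^+$ is complex Gaussian with covariance $J\Sigma J^H$. Its divergence from $\CN(0,pI)$ is
\[
\log\det(p\Sigma^{-1})-\log|\det J|^2+p^{-1}\E[\|Z^+\|^2\mid X,Y]-B .
\]
We have $-\log|\det J|^2\le C\eps B$. Also $\E\|Z^+\|^2\le\E\|Z\|^2+C\eps B\le pB+C\eps B$, by \eqref{eq:surrogate} with $\Pi=I$. Radial projection maps $\CN(0,pI)$ to $\sigma_p$, so data processing yields
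\begin{equation}\label{eq:Zinfo}
\E\,D(P_{\hat Z|X,Y}\|\sigma_p)\le B\,(I(p)+C\eps).
\end{equation}

Let $U$ be an independent Haar unitary. Then $U'=U\Psi$ is Haar and independent of $(X,Y,Z)$, and $(UX,U\hat\theta)=(U'\hat Z,U'\theta_0)$. Therefore
\begin{equation}\label{eq:sym}
I(UX;U\hat\theta)\le I(U'\hat Z;\,U',X,Y)=\E\,D(P_{\hat Z|X,Y}\|\sigma_p).
\end{equation}

For fixed $x\in S_p$, draw $U_x$ uniformly among the unitaries that map $X$ to $x$. We take the law of $(U_x\theta,U_x\hat\theta)$ as the required joint law. By isotropy, its first marginal is the law of $\theta$ under $W_x$. The norm in \eqref{eq:auxerr} is unchanged by a common rotation of $(x,\theta,\hat\theta)$, so \eqref{eq:auxerr} holds for this $x$.

These laws form a version of the conditional law of $(U\theta,U\hat\theta)$ given $UX=x$. Let $Q_p$ be the law of $U\hat\theta$, which is unitarily invariant. The divergence of the second marginal from $Q_p$ does not depend on $x$, and hence equals $I(UX;U\hat\theta)$. Thus \eqref{eq:Zinfo} and \eqref{eq:sym} give \eqref{eq:auxinfo} with $Q_p$ in place of $Q$.

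\emph{Step 4: several energies.}
Partition $[1/K,K]$ into at most $KB^2+1$ cells of length at most $B^{-2}$. In each cell that meets $\mathcal P$, choose $\bar p\in\mathcal P$ at which $I$ is within $\eps$ of its infimum on that cell. Let $Q$ be the uniform mixture of the $Q_{\bar p}$. Passing from $Q_{\bar p}$ to $Q$ increases a divergence by at most $\log(KB^2+1)\le C\eps B$.

Given $x\in\mathcal X$, rescale it to $\bar x\in S_{\bar p}$, where $\bar p$ represents its cell. Then $\|x-\bar x\|\le CB^{-3/2}$. By Assumption~\ref{ass:noise} and Pinsker's inequality, the metrics $\theta$ under $W_x$ and $\bar\theta$ under $W_{\bar x}$ can be coupled to differ with probability at most $CB^{-3/2}$. Hence $\E\|\theta-\bar\theta\|\le CB^{-3/4}\le C\eps^2$. Use the $\hat\theta$ constructed for $(\bar x,\bar\theta)$. Since $\|\Omega_{\hat\theta}(x)-\Omega_{\hat\theta}(\bar x)\|\le CB^{-2}$, both claims follow.
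\end{proof}

\subsection{Converse for Arbitrary Codebooks}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:noise} hold. Let $\theta$ be isotropic and $(K,\delta)$-regular, with a Gaussian surrogate of rate $I(p)$ at each $p\in\mathcal P$. Consider any code in $\mathcal X^L$, $L\ge1$, whose maximal error probability under \eqref{eq:rule} is at most $\lambda<1$. Let $\bar I$ be the average of $I(\|x_l(m)\|^2/B)$ over all $l$ and $m$. Then
\begin{equation}\label{eq:converse}
R\le\bar I+\frac{C}{1-\lambda}\Big(\delta^{1/6}+\tau^{1/4}\Big),\qquad
\tau=\min\Big\{\lambda,\ \frac1{L(1-\lambda)}\Big\},
\end{equation}
where $C$ depends only on $K$.
\end{theorem}

\begin{proof}
We use the following form of Fano's inequality. For any prior $\pi$ on the messages,
\begin{equation}\label{eq:fano}
(1-\lambda)H(\pi)\le I(m;Y^L)+\log2 .
\end{equation}
Indeed, let $q_k$ be the probability that the decoder outputs $k$. Data processing gives $D(P_{Y^L|m=k}\|P_{Y^L})\ge(1-\lambda)\log(1/q_k)-\log2$. We average over $k$ and use $\sum_k\pi_k\log(1/q_k)\ge H(\pi)$.

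Put $\eps=\delta^{1/6}+\tau^{1/4}$. Assumption~\ref{ass:noise} and \eqref{eq:fano} give $(1-\lambda)R\le C$, and $|\bar I|\le2\log K$. So \eqref{eq:converse} is immediate if $\eps>\eps_0$, and we assume $\eps\le\eps_0$.

Let $m$ be uniform and write $X_l=x_l(m)$. Given $m$, draw the pairs $(\theta_l,\hat\theta_l)$ independently according to Proposition~\ref{prop:aux}. Draw $m'$ from the posterior of $m$ given $\hat\theta^L$, conditionally independently of $(m,\theta^L)$. Then $m$ and $m'$ are exchangeable given $\hat\theta^L$. Write
\[
X_l'=x_l(m'),\qquad\Omega_l=\Omega_{\hat\theta_l}(X_l),\qquad\Omega_l'=\Omega_{\hat\theta_l}(X_l').
\]

\emph{Step 1: no competitor wins by much.}
Let
\[
\Delta=\min_k\sum_{l=1}^L\big[d_{\theta_l}(x_l(k))-d_{\theta_l}(X_l)\big]\le0 .
\]
Correct decoding implies $\Delta=0$. Since $\E\Delta^2\le CN^2$, the Cauchy--Schwarz inequality gives $|\E\Delta|\le CN\sqrt\lambda$.

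Given $m$, the variable $\Delta$ is $CB$-Lipschitz in each of the independent $\theta_l$. The Efron--Stein inequality gives $\operatorname{Var}(\Delta\mid m)\le CB^2L$. As $\Pr\{\Delta=0\mid m\}\ge1-\lambda$, we obtain $(1-\lambda)\,\E[\Delta\mid m]^2\le CB^2L$. The two estimates together show that
\begin{equation}\label{eq:margin}
\E\Delta\ge-CN\sqrt\tau\ge-CN\eps^2 .
\end{equation}

\emph{Step 2: $m'$ wins unless $\Omega_l'$ is close to $\Omega_l$.}
Let $e_l=\theta_l-\hat\theta_l+\eps\,\Omega_l\cdot\hat\theta_l$. By \eqref{eq:moment},
\[
d_{\theta_l}(z)=d_{\hat\theta_l}(z)+\eps B\,\langle\Omega_{\hat\theta_l}(z),\Omega_l\rangle+d_{e_l}(z).
\]
By \eqref{eq:auxerr}, $\E\sup_{z\in\mathcal X}|d_{e_l}(z)|\le CB\eps^2$. Exchangeability gives
\[
\E\,d_{\hat\theta_l}(X_l')=\E\,d_{\hat\theta_l}(X_l),\qquad
\E\langle\Omega_l'-\Omega_l,\Omega_l\rangle=-\tfrac12\,\E\|\Omega_l-\Omega_l'\|_F^2 .
\]
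Taking $k=m'$ in the definition of $\Delta$, we find
\[
\E\Delta\le-\frac{\eps B}2\sum_l\E\|\Omega_l-\Omega_l'\|_F^2+CN\eps^2 .
\]
Comparison with \eqref{eq:margin} yields
\begin{equation}\label{eq:close}
\frac1L\sum_l\E\|\Omega_l-\Omega_l'\|_F^2\le C\eps .
\end{equation}

\emph{Step 3: each block lies near a known plane.}
Let $\mathcal F_l$ be the range of $\Omega_l'$. It has complex dimension at most two and is determined by $\mathsf G=(\hat\theta^L,m')$. With probability at least $1-\delta$, the pair $(X_l,\theta_l)$ satisfies the two inequalities inside the probability in Definition~\ref{def:regular}. On that event, we use \eqref{eq:range} to compare $X_l$ with the point $-B\,\Omega_l'a_\perp/\|a_\perp\|^2$ of $\mathcal F_l$. This gives
\[
\operatorname{dist}(X_l,\mathcal F_l)^2\le KB\,\|\Omega_{\theta_l}(X_l)-\Omega_l'\|^2
\le CB\big(\|\Omega_l-\Omega_l'\|_F^2+\|\theta_l-\hat\theta_l\|\big),
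\]
where we used $\|\theta_l-\hat\theta_l\|\le2K$. Outside the event, the squared distance is at most $KB$. By \eqref{eq:close} and Proposition~\ref{prop:aux},
\begin{equation}\label{eq:plane}
\sum_l\E\operatorname{dist}(X_l,\mathcal F_l)^2\le CN\eps .
\end{equation}

\emph{Step 4: little entropy remains.}
Express the projection of $X_l$ onto $\mathcal F_l$ in an orthonormal basis determined by $\mathsf G$. Round the real and imaginary parts of its coordinates to integers, and call the resulting point $\nu_l$. Given $\mathsf G$, it takes at most $CB^2$ values, and $\|X_l-\nu_l\|^2\le\operatorname{dist}(X_l,\mathcal F_l)^2+1$.

Let $\tilde Y^L$ be a fresh channel output for the message $m$, conditionally independent of everything else. By Assumption~\ref{ass:noise} and \eqref{eq:plane},
\[
I(m;\tilde Y^L\mid\mathsf G)\le H(\nu^L\mid\mathsf G)+\sum_l\E\,D(W_{X_l}\|W_{\nu_l})\le CL\log B+CN\eps\le CN\eps .
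\]
Apply \eqref{eq:fano} conditionally on $\mathsf G$. Since $m'$ is independent of $m$ given $\hat\theta^L$,
\[
H(m\mid\hat\theta^L)=H(m\mid\mathsf G)\le\frac{CN\eps}{1-\lambda}.
\]
Finally, \eqref{eq:auxinfo} gives $I(m;\hat\theta^L)\le N(\bar I+C\eps)$. Adding the last two bounds proves \eqref{eq:converse}.
\end{proof}

\begin{remark}
If the codewords also have average energy at most $P$ per symbol, then $\bar I$ is at most the value at $P$ of the least concave nondecreasing majorant of $I$. The case $L=1$ is included, so a whole codeword may be treated as one block.
\end{remark}

\subsection{A Matching Achievable Rate}

From now on $\mathcal P=\{P\}$. For maps $\mu(y)$ and $\Sigma(y)\succ0$, the \emph{Mahalanobis metric} is $(x-\mu)^H\Sigma^{-1}(x-\mu)$. It is the Vec-GNNDR with $f=\Sigma^{-1/2}$ and $g=\Sigma^{-1/2}\mu$. On $S_P$ it makes the same decisions as
\[
\theta_{\mu,\Sigma}=(\Sigma^{-1}-P^{-1}I,\ \Sigma^{-1}\mu).
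\]

\begin{proposition}\label{prop:ach}
Let $X\sim\sigma_P$ and $Y\sim W_X$. If each term below is integrable, then
\[
B\,\CM(\theta_{\mu,\Sigma})\ge\E\Big[\log\det(P\Sigma^{-1})+B-(X-\mu)^H\Sigma^{-1}(X-\mu)-\log\frac{eP\sqrt B}{\|\Sigma\|}\Big].
\]
\end{proposition}

\begin{proof}
Fix $y$ and let $Z\sim\CN(\mu,\Sigma)$. In an eigenbasis of $\Sigma$, the variable $\|Z\|^2$ is a sum of independent terms, one of which has density at most $1/\|\Sigma\|$. So the density of $\|Z\|^2$ has the same bound. Evaluating it at $PB$ in polar coordinates gives
\[
\frac{(PB)^{B-1}}{\Gamma(B)\det\Sigma}\int e^{-(x-\mu)^H\Sigma^{-1}(x-\mu)}\,\sigma_P(dx)\le\frac1{\|\Sigma\|}.
\]
Let $\imath(X,Y)$ denote the bracket in the statement. Since $\Gamma(B)\le eB^{B-1/2}e^{-B}$, we obtain $\int e^{\imath(x,y)}\sigma_P(dx)\le1$ for every $y$.

The rest is the standard GMI argument \cite{glt00}. The decoder maximizes $\sum_l\imath(x_l(m),y_l)$. Draw all blocks independently from $\sigma_P$, and let $R<R'<\E\imath/B$. The true codeword scores more than $NR'$ with probability tending to one. Each other codeword reaches that score with probability at most $e^{-NR'}$, by Markov's inequality. A union bound and expurgation finish the proof.
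\end{proof}

We say that the channel \emph{hardens} around a bounded pair $(\mu,\Sigma)$ if, for $X\sim\sigma_P$,
\begin{equation}\label{eq:harden}
\E\big|(X-\mu)^HT(X-\mu)-\Tr T\Sigma\big|+\E\big|v^H(X-\mu)\big|\le\delta B
\end{equation}
for all Hermitian $T=T(Y)$ with $\|T\|\le1$ and all $v=v(Y)$ with $\|v\|\le\sqrt B$.

\begin{theorem}\label{thm:capacity}
Let $\mathcal P=\{P\}$, let Assumption~\ref{ass:noise} hold, and suppose that the channel hardens around $(\mu,\Sigma)$. Let $I(P)$ be the rate of this pair. Then every isotropic $(K,\delta)$-regular metric $\theta$ satisfies
\[
\CM(\theta)\le I(P)+C\delta^{1/6},\qquad\text{while}\qquad\CM(\theta_{\mu,\Sigma})\ge I(P)-C\delta .
\]
\end{theorem}

\begin{proof}
Write $\|\Pi X\|^2=\|\Pi\mu\|^2+\|\Pi(X-\mu)\|^2+2\Re\big((\Pi\mu)^H(X-\mu)\big)$. Then \eqref{eq:harden} implies \eqref{eq:surrogate} for every metric, with $C\delta$ in place of $\delta$. The upper bound follows from Theorem~\ref{thm:converse}. The lower bound follows from Proposition~\ref{prop:ach} and \eqref{eq:harden} with $T=\Sigma^{-1}/K$.
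\end{proof}

\begin{remark}
Eigenvalues of $\Sigma$ above $P$ are allowed in Theorem~\ref{thm:capacity}. In \cite{liu26} they lead to a truncated metric and a rate penalty. With equal block energies, neither appears.
\end{remark}

\section{Case Study}\label{sec:case}

\subsection{Quantized MIMO Channel}

Consider the channel
\begin{equation}\label{eq:mimo}
y=q(Hx+n),\qquad n\sim\CN(0,\sigma^2I),\quad\sigma>0,
\end{equation}
where $H\in\CC^{B_y\times B}$ is drawn independently in each block and is known at the receiver. The quantizer $q$ acts on each real and imaginary part. It is a fixed nonconstant, nondecreasing function with finitely many values, and it is odd away from its thresholds.

We assume that $HU$ has the same law as $H$ for every unitary $U$. We also assume that, for a constant $K_0$,
\begin{equation}\label{eq:H}
B_y\le K_0B,\qquad\E\|H\|^8\le K_0,\qquad\Pr(\mathcal E)\ge1-1/B,\quad\text{where }\mathcal E=\{\|H\|\le K_0,\ \|H\|_F^2\ge B/K_0\}.
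\end{equation}
For large $B$, these conditions hold for i.i.d.\ $\CN(0,1/B)$ entries whenever $B_y/B$ stays in a compact subset of $(0,\infty)$.

For the input $\CN(0,PI)$, let $(\mu_{\mathrm o},\Sigma_{\mathrm o})$ be the posterior mean and covariance given $(H,y)$. Let $(\mu_{\mathrm l},\Sigma_{\mathrm l})$ be the linear minimum mean-square error estimate given $H$ and its error covariance. Computing $f^Hf$ and $f^Hg$ for the optimal receiver of \cite{liu26} gives $\theta_{\mathrm{opt}}=\theta_{\mu_{\mathrm o},\Sigma_{\mathrm o}}$, as a limit if some eigenvalue equals $P$. Their optimal receiver with linear processing gives $\theta_{\mathrm{lin}}=\theta_{\mu_{\mathrm l},\Sigma_{\mathrm l}}$.

Here $\Sigma_{\mathrm o}\preceq PI$ (Appendix~\ref{app:case}). The two GMIs are therefore \eqref{eq:gmi} and the Bussgang rate $I_{\mathrm{GMI,lin}}=B^{-1}\E\log\det(P\Sigma_{\mathrm l}^{-1})$.

\begin{theorem}\label{thm:mimo}
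Consider the channel \eqref{eq:mimo} under the above conditions, with block energy exactly $PB$. Then
\[
|\CM(\theta_{\mathrm{opt}})-I_{\mathrm{GMI,opt}}|\le CB^{-1/12},\qquad
|\CM(\theta_{\mathrm{lin}})-I_{\mathrm{GMI,lin}}|\le CB^{-1/12},
\]
where $C$ depends only on $(P,\sigma,q,K_0)$. Moreover, let $\theta$ be any isotropic $(K,\delta)$-regular metric. With $C$ now depending also on $K$:
\begin{enumerate}
\item[(i)] $\CM(\theta)\le I_{\mathrm{GMI,opt}}+C\delta^{1/6}$.
\item[(ii)] If $A=A(H)$ and $h=\Lambda(H)y$, with $\|\Lambda\|\le K$ on $\mathcal E$, then $\CM(\theta)\le I_{\mathrm{GMI,lin}}+C\delta^{1/6}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:case}.
\end{proof}

Thus, among codes with equal block energies, no choice of input covariance, constellation or superposition structure gains more than $O(B^{-1/12})$ per antenna for either receiver.

\subsection{Memoryless Channel Behind a Random Rotation}

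Now let $H$ be a Haar unitary known at the receiver, and let $y_i=\phi((Hx+n)_i)$. Here $\phi$ is any fixed map from $\CC$ to a finite set. The rotation may equally be applied by the transmitter using common randomness, so this model describes randomly rotated codes on a memoryless channel.

For the scalar channel with input $X_0\sim\CN(0,P)$ and output $Y_0$, let $\mu_0(\cdot)$ and $w(\cdot)$ be the posterior mean and variance. Put $I_0=\E\log(P/w(Y_0))$, the expression found in \cite{wz22}.

\begin{corollary}\label{cor:rot}
Suppose that $I_0>0$ and that the block energy is exactly $PB$. The metric $\sum_i|(Hx)_i-\mu_0(y_i)|^2/w(y_i)$ has mismatch capacity $I_0+O(B^{-1/12})$. Every isotropic $(K,\delta)$-regular metric has mismatch capacity at most $I_0+C\delta^{1/6}$, where $C$ depends only on $(K,P,\sigma,\phi)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:case}.
\end{proof}

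Let $\phi$ take the signs of the real and imaginary parts, and put $\mathrm{snr}=P/\sigma^2$. Then
\[
I_0=-\log\Big(1-\frac2\pi\cdot\frac{\mathrm{snr}}{1+\mathrm{snr}}\Big).
\]
Under the input $\sigma_P$, the sign pattern is uniform given $H$, and the signs are independent given $(H,x)$. The mutual information per symbol therefore tends to
\[
I(X_0;Y_0)=2\log2-2\,\E\,h_{\mathrm b}\big(F(\sqrt{\mathrm{snr}}\,\xi)\big),
\]
where $h_{\mathrm b}$ is the binary entropy function, $\xi$ is standard normal, and $F$ is its distribution function. This exceeds $I_0$ by $\E D(P_{X_0|Y_0}\|\CN(\mu_0,w))$, which is positive because the posterior is not Gaussian. As $\mathrm{snr}\to\infty$, the two rates tend to approximately $1.46$ bits and to $2$ bits.

\begin{remark}
Theorem~\ref{thm:converse} cannot be obtained by applying Shannon's converse to the channel from $x$ to $\theta(Y)$. In the one-bit example, take $A=H^H\operatorname{diag}(1+i/B)_{i=1}^BH$ and $h=H^Hy$. The spectral projections of $A$, applied to $h$, recover each column of $H^H$ multiplied by its output symbol. These vectors form a sufficient statistic for $x$. So the pair $(A,h)$ can retain all the information, and the loss is caused by the minimization in \eqref{eq:rule}.
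\end{remark}

\section{Conclusion and Further Work}\label{sec:conclusion}

We have proved a converse for regular isotropic quadratic metrics that holds for arbitrary codebooks with bounded block energies. For large quantized MIMO channels with isotropic fading and equal block energies, it shows that the Gaussian-codebook rates of the optimal and the linearized Vec-GNNDR are asymptotically the limits of those receivers.

Several questions remain open. We do not determine the mismatch capacity exactly at fixed $B$, and we have not optimized the exponent $1/12$. For a metric that is not matched to its surrogate, Theorem~\ref{thm:converse} gives an upper bound that we do not claim to be tight. We also do not know whether regularity can be dropped. It excludes, in particular, metrics whose weights span widely different scales.

\appendices

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:rot}
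(a) Let $F,F'\in\CC^{k\times2}$ have Gram matrices $G=F^HF$ and $G'=F'^HF'$. There is a unitary $V$ with $\|VF'-F\|_F^2\le\|G-G'\|_1$.

(b) For unit vectors $u,v\in\CC^B$, $B\ge2$, there is a unitary $T$ with $Tu=v$ and $\|T-I\|=\|u-v\|$.
\end{lemma}

\begin{proof}
(a) The minimum over $V$ equals $\Tr G+\Tr G'-2\|F'F^H\|_1$. By polar decomposition, $\|F'F^H\|_1=\|G'^{1/2}G^{1/2}\|_1\ge\Tr G'^{1/2}G^{1/2}$. So the minimum is at most $\|G^{1/2}-G'^{1/2}\|_F^2$. This is at most $\|G-G'\|_1$ by the Powers--St{\o}rmer inequality \cite{ps70}.

(b) Write $v=\alpha u+\beta u'$ with a unit vector $u'\perp u$. Let $T$ act as $\left(\begin{smallmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{smallmatrix}\right)$ on the span of $(u,u')$, and as the identity on its complement. On that span, $(T-I)^H(T-I)=(|\alpha-1|^2+|\beta|^2)I$.
\end{proof}

\begin{lemma}[Brascamp--Lieb \cite{bl76}; Bakry--\'Emery and Otto--Villani \cite{be85,ov00}]\label{lem:lc}
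Let $\pi$ be a probability measure on $\mathbb R^k$ with smooth density $e^{-u}$, where $\nabla^2u\succeq\alpha I$ and $\alpha>0$. For smooth $F$, and for probability measures $\pi'$ with smooth positive density,
\[
\operatorname{Var}_\pi F\le\alpha^{-1}\E_\pi\|\nabla F\|^2,\qquad
\mathsf W_2^2(\pi',\pi)\le\alpha^{-2}\,\E_{\pi'}\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2,
\]
where $\mathsf W_2$ is the quadratic Wasserstein distance.
\end{lemma}

\begin{lemma}[From Gaussian to shell inputs]\label{lem:transfer}
Fix $H$ with $\|H\|\le K_0$, and let the output be any function of $Hx+n$. Let $X_G\sim\CN(0,PI)$ and $X\sim\sigma_P$ have outputs $Y_G$ and $Y$. Suppose that $\E|\Phi(X_G,Y_G)|^2\le K_1B$. Suppose also that $|\Phi(x,y)-\Phi(x',y)|\le K_1\sqrt B$ for all $y$ whenever $x\in S_P$ and $\|x-x'\|\le1$. Then $\E|\Phi(X,Y)|\le C\sqrt B$, where $C$ depends only on $(K_0,K_1,P,\sigma)$.
\end{lemma}

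\begin{proof}
Take $X$ to be the radial projection of $X_G$. The event $\mathcal A=\{\|X-X_G\|\le1\}$ is independent of $X$. Its probability is bounded below uniformly in $B$, by the central limit theorem. Data processing gives $1+\chi^2(W_x\|W_{x'})\le\exp(2\|H(x-x')\|^2/\sigma^2)$. On $\mathcal A$, the Cauchy--Schwarz inequality therefore yields
\[
\int|\Phi(X,y)|\,W_X(dy)\le e^{K_0^2/\sigma^2}\Big(\int\big(|\Phi(X_G,y)|+K_1\sqrt B\big)^2W_{X_G}(dy)\Big)^{1/2}.
\]
Take the expectation conditional on $\mathcal A$.
\end{proof}

\section{Case Study}\label{app:case}

\subsection{Proof for Theorem~\ref{thm:mimo} (Quantized MIMO channel)}

Assumption~\ref{ass:noise} holds because $D(W_x\|W_{x'})\le\E\|H(x-x')\|^2/\sigma^2$. We use the notation of Lemma~\ref{lem:transfer}. In Steps 1--4 we condition on $H$, and in Steps 2--4 we assume $H\in\mathcal E$. Under the shell input, we write $\xi\approx\xi'$ to mean $\E|\xi-\xi'|\le C\sqrt B$.

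\emph{Step 1: deterministic bounds.}
Let $u_i(x)$, $i\le2B_y$, be the real coordinates of $Hx$. The log-likelihood is a sum of terms $\ell(u_i(x))$. Each $\ell(u)$ is one of finitely many functions, namely the log-probability that $u$ plus noise falls in a given quantizer interval. Such a function is concave, by Pr\'ekopa's theorem. Also $\ell(u)+u^2/\sigma^2$ is convex, being a log-Laplace transform. Hence
\begin{equation}\label{eq:ell}
|\ell'(u)|\le C(1+|u|),\qquad0\le-\ell(u)\le C(1+u^2).
\end{equation}

The posterior $\pi_y$ of $X_G$ satisfies Lemma~\ref{lem:lc} with $\alpha=2/P$, so $\Sigma_{\mathrm o}\preceq PI$. Clearly $\Sigma_{\mathrm l}\preceq PI$. Conditioning further on the unquantized output, and using the law of total covariance, gives
\[
\Sigma_{\mathrm o},\ \Sigma_{\mathrm l}\succeq(1/P+\|H\|^2/\sigma^2)^{-1}I .
\]
The likelihood is at most one. By Jensen's inequality and \eqref{eq:ell},
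\[
\|\mu_{\mathrm o}\|^2/P\le D(\pi_y\|\CN(0,PI))\le-\log\Pr\{Y_G=y\}\le C(1+\|H\|^2)B .
\]

Write $\mu_{\mathrm l}=Gy$ and $C_y=\E Y_GY_G^H$. The real coordinates of $Y_G$ are independent given $X_G$. Each has conditional variance at least $c$ when $|u_i(X_G)|\le1$, an event of probability at least $c/(1+\|H\|)$. Thus $C_y\succeq c(1+\|H\|)^{-1}I$. Since $GC_yG^H=PI-\Sigma_{\mathrm l}\preceq PI$, we get $\|G\|^2\le C(1+\|H\|)$.

Consequently $\theta_{\mathrm{opt}}$ and $\theta_{\mathrm{lin}}$ have norm at most $C(1+\|H\|)^3$. On $\mathcal E$, both pairs $(\mu,\Sigma)$ are bounded in the sense of Definition~\ref{def:surrogate}.

\emph{Step 2: concentration.}
Let $T(y)$ and $v(y)$ be as in \eqref{eq:harden}. By Lemma~\ref{lem:lc}, the statistics $(x-\mu_{\mathrm o})^HT(x-\mu_{\mathrm o})$ and $v^H(x-\mu_{\mathrm o})$ have variance at most $CB$ under $\pi_y$. Lemma~\ref{lem:transfer} gives
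\begin{equation}\label{eq:conc1}
(X-\mu_{\mathrm o})^HT(X-\mu_{\mathrm o})\approx\Tr T\Sigma_{\mathrm o},\qquad v^H(X-\mu_{\mathrm o})\approx0 .
\end{equation}

Next let $\omega_G=(X_G,Y_G)$ and $\omega=(X,Y)$ be the stacked vectors, and let $T$ be a fixed matrix with $\|T\|\le1$. Write $\bar\omega=\E[\omega_G\mid X_G]$. Given $X_G$, the vector $\omega_G-\bar\omega$ has independent, centered and bounded coordinates. So the conditional variance of $\omega_G^HT\omega_G$ is at most $C(\|\bar\omega\|^2+\|T\|_F^2)\le C(\|X_G\|^2+B)$.

The conditional mean is $\bar\omega^HT\bar\omega$ plus a sum of conditional output variances weighted by diagonal entries of $T$. The conditional mean and variance of each output coordinate are $C$-Lipschitz functions of the corresponding $u_i(X_G)$. Hence the conditional mean of $\omega_G^HT\omega_G$ has squared gradient at most $C(\|X_G\|^2+B)$. Lemma~\ref{lem:lc}, applied to the Gaussian input, gives $\operatorname{Var}(\omega_G^HT\omega_G)\le CB$. By Lemma~\ref{lem:transfer},
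\begin{equation}\label{eq:conc2}
\omega^HT\omega\approx\E\,\omega_G^HT\omega_G .
\end{equation}

For a metric as in (ii), the quantities $\|\Pi X\|^2-\|\Pi GY\|^2$ and $Y^H\Lambda^H\Pi(X-GY)$ are such quadratic forms, with matrices of bounded norm. By the orthogonality principle, their Gaussian means are $\Tr\Pi\Sigma_{\mathrm l}$ and $0$. Hence
\begin{equation}\label{eq:conc3}
\|\Pi X\|^2\approx\|\Pi\mu_{\mathrm l}\|^2+\Tr\Pi\Sigma_{\mathrm l},\qquad h^H\Pi(X-\mu_{\mathrm l})\approx0 .
\end{equation}

\emph{Step 3: the gradients are nondegenerate.}
Since $q$ is odd, $\E Y_G=0$. Conditioning on $X_G$ and using Lemma~\ref{lem:lc} as in Step~2 gives $C_y\preceq CI$. Gaussian integration by parts gives $\E Y_GX_G^H=P\operatorname{diag}(b_i)H$. Here $b_i$ is the sum of the jumps of $q$, weighted by the density of the unquantized coordinate at the thresholds, so $b_i\ge c$. It follows that $\Tr GC_yG^H\ge c\|H\|_F^2$. Thus $\Tr\Sigma_{\mathrm l}\le(P-2c_1)B$ for a constant $c_1>0$.

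Next,
\[
\|X-\mu_{\mathrm l}\|^2\ge\|X-\mu_{\mathrm o}\|^2+2\Re\big((\mu_{\mathrm o}-\mu_{\mathrm l})^H(X-\mu_{\mathrm o})\big).
\]
The left side is $\approx\Tr\Sigma_{\mathrm l}$ by \eqref{eq:conc2}, and the right side is $\approx\Tr\Sigma_{\mathrm o}$ by \eqref{eq:conc1}. By Markov's inequality, $\Tr\Sigma_{\mathrm o}\le(P-c_1)B$ with probability at least $1-CB^{-1/2}$.

For either pair, put $s=\Sigma^{-1}(X-\mu)$, so that $a=s-X/P$. By \eqref{eq:conc1} or \eqref{eq:conc2},
\begin{equation}\label{eq:s}
\|s\|^2\approx\Tr\Sigma^{-1},\qquad(X-\mu)^Hs\approx B,\qquad\mu^Hs\approx0 .
\end{equation}
Since $|X^Hs|\le CB$, these relations imply
\begin{equation}\label{eq:grad}
\|a_\perp\|^2=\|s\|^2-\frac{|X^Hs|^2}{PB}\approx\Tr\Sigma^{-1}-\frac BP .
\end{equation}
As $\Tr\Sigma^{-1}\ge B^2/\Tr\Sigma$, we have $\|a_\perp\|^2\ge cB$ with probability at least $1-CB^{-1/2}$.

\emph{Step 4: the shell and Gaussian inputs give nearly the same log-determinant.}
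Let $X$ be the radial projection of $X_G$, and use the same noise for $Y$ and $Y_G$. Let $\mathcal D$ be the set of real coordinates in which the two outputs differ. The noise has bounded density and $q$ has finitely many thresholds, so
\[
\E|\mathcal D|\le C\sum_i\E|u_i(X-X_G)|\le C\sqrt B .
\]
By Lemma~\ref{lem:lc} and \eqref{eq:ell},
\[
\mathsf W_2^2(\pi_{Y_G},\pi_Y)\le C\sum_{i\in\mathcal D}\E\big[1+u_i(X_G)^2\mid Y_G\big].
\]
Each conditional expectation has bounded second moment. Two applications of the Cauchy--Schwarz inequality give
\[
\E\,\mathsf W_2^2(\pi_{Y_G},\pi_Y)\le C\sum_i\Pr\{i\in\mathcal D\}^{1/2}\le C\sqrt{B\,\E|\mathcal D|}\le CB^{3/4}.
\]
Couple centered samples $z,z'$ of the two posteriors optimally, and use $\|zz^H-z'z'^H\|_1\le\|z-z'\|(\|z\|+\|z'\|)$. This gives $\|\Sigma_{\mathrm o}(Y)-\Sigma_{\mathrm o}(Y_G)\|_1\le C\sqrt B\,\mathsf W_2(\pi_{Y_G},\pi_Y)$. On matrices $\succeq cI$, the log-determinant is Lipschitz in the trace norm. Therefore
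\begin{equation}\label{eq:logdet}
\frac1B\,\E\big|\log\det\Sigma_{\mathrm o}(Y)-\log\det\Sigma_{\mathrm o}(Y_G)\big|\le CB^{-1/8}.
\end{equation}
No such comparison is needed for $\Sigma_{\mathrm l}$, which depends only on $H$.

\emph{Step 5: conclusion.}
For both pairs, $\mu(H,y)=U\mu(HU,y)$ and $\Sigma(H,y)=U\Sigma(HU,y)U^H$. So $\theta_{\mathrm{opt}}$ and $\theta_{\mathrm{lin}}$ are isotropic. By Steps 1 and 3 and \eqref{eq:H}, they are $(C,CB^{-1/2})$-regular. The metric $\theta_{\mathrm{lin}}$ has the form required in (ii).

Outside $\mathcal E$, replace each pair by $(0,PI)$, leaving the metrics unchanged. The resulting pairs are bounded. By \eqref{eq:conc1}, the channel hardens around the first. By \eqref{eq:conc3}, the second is a Gaussian surrogate for every metric in (ii). In both cases the tolerance is $CB^{-1/2}$.

The event $\mathcal E^c$ contributes $O(B^{-1/2})$ to either GMI. With \eqref{eq:logdet}, this shows that the rates of the two pairs are within $CB^{-1/8}$ of $I_{\mathrm{GMI,opt}}$ and $I_{\mathrm{GMI,lin}}$. Theorems~\ref{thm:converse} and~\ref{thm:capacity} now give (i) and (ii). In particular, they give the upper bounds for $\theta_{\mathrm{opt}}$ and $\theta_{\mathrm{lin}}$.

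For the lower bounds, apply Proposition~\ref{prop:ach} to the original pairs. On $\mathcal E$, use \eqref{eq:s} and \eqref{eq:logdet}. Outside $\mathcal E$, the integrand is at most $C(1+\|H\|)^4B$ in absolute value, by Step~1. By \eqref{eq:H}, it contributes $O(\sqrt B)$. \hfill$\square$

\subsection{Proof for Corollary~\ref{cor:rot} (Randomly rotated memoryless channel)}

Discard output symbols of probability zero. Assumption~\ref{ass:noise} holds as before. Under the Gaussian input, the coordinates of $HX_G$ are independent given $(H,y)$. Each has one of finitely many laws, and each of these laws has a density and a finite fourth moment. So the pair $\mu=H^H(\mu_0(y_i))_i$, $\Sigma=H^H\operatorname{diag}(w(y_i))H$ is bounded. The two statistics in \eqref{eq:harden} have conditional mean zero and conditional variance at most $CB$. By Lemma~\ref{lem:transfer}, the channel hardens around this pair with tolerance $CB^{-1/2}$.

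The laws of one output symbol under the shell and Gaussian inputs differ in total variation by at most $C\,\E|(H(X-X_G))_1|\le CB^{-1/2}$. Hence $I(P)=I_0+O(B^{-1/2})$. Theorem~\ref{thm:capacity} gives the upper bound for regular isotropic metrics. It also gives the lower bound for the stated metric, which is the Mahalanobis metric of $(\mu,\Sigma)$.

That metric is isotropic and has bounded norm, so it remains to check its gradient. Relations \eqref{eq:s} and \eqref{eq:grad} follow from hardening. Lemma~\ref{lem:transfer} gives $\Tr\Sigma^{-1}\approx B\,\E[1/w(Y_0)]$. By Jensen's inequality, $\E[1/w(Y_0)]\ge e^{I_0}/P>1/P$. So the metric is $(C,CB^{-1/2})$-regular, and the upper bound applies to it as well. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{lapidoth96} A. Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 5, 1996.
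\bibitem{ls02} A. Lapidoth and S. Shamai, ``Fading channels: How perfect need `perfect side information' be?'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 5, 2002.
\bibitem{wss04} H. Weingarten, Y. Steinberg, and S. Shamai, ``Gaussian codes and weighted nearest neighbor decoding in fading multiple-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 8, 2004.
\bibitem{zhang12} W. Zhang, ``A general framework for transmission with transceiver distortion and some applications,'' \emph{IEEE Trans. Commun.}, vol. 60, no. 2, 2012.
\bibitem{wz22} Y. Wang and W. Zhang, ``Generalized nearest neighbor decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 9, 2022; arXiv:2010.06791.
\bibitem{liu26} Y. Liu, X. Li, S. Pang, H. Wu, and W. Zhang, ``Vectorized generalized nearest neighbor decoding for in-block memory channel,'' arXiv:2605.15950, 2026.
\bibitem{merhav94} N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, ``On information rates for mismatched decoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 6, 1994.
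\bibitem{cn95} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, 1995.
\bibitem{lapidothmac} A. Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 5, 1996.
\bibitem{smg16} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``Multiuser random coding techniques for mismatched decoding,'' arXiv:1311.6635.
\bibitem{counter15} J. Scarlett, A. Somekh-Baruch, A. Martinez, and A. Guill\'en i F\`abregas, ``A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels,'' arXiv:1508.02374.
\bibitem{kg21} E. Asadi Kangarshahi and A. Guill\'en i F\`abregas, ``A single-letter upper bound to the mismatch capacity,'' arXiv:2004.01785.
\bibitem{sb20} A. Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via multicast transmission,'' arXiv:2007.14322.
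\bibitem{sb22} A. Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' arXiv:2203.08524.
\bibitem{mg26} F. Molina and A. Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964, 2026.
\bibitem{brockett} R. W. Brockett, ``Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems,'' \emph{Linear Algebra Appl.}, vol. 146, 1991.
\bibitem{glt00} A. Ganti, A. Lapidoth, and \.I. E. Telatar, ``Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 7, 2000.
\bibitem{ps70} R. T. Powers and E. St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Commun. Math. Phys.}, vol. 16, 1970.
\bibitem{bl76} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
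\bibitem{be85} D. Bakry and M. \'Emery, ``Diffusions hypercontractives,'' in \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985.
\bibitem{ov00} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\end{thebibliography}

\end{document}
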